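# A Sharp Computational Threshold for Inclusion Belief under the Gaussian Mechanism with Independent Records

Claude

*Autonomous unpublished manuscript*

***Abstract***

*The posterior-to-prior ratio of an inclusion belief is easy to evaluate for an adversary who knows all but one of the $m$ records in a dataset. For a less informed adversary, it is a sum over exponentially many datasets. We determine when this ratio can be approximated efficiently, for sums released by the Gaussian mechanism and priors under which the records are independent. With $\delta=1/m$ and $m\to\infty$, there is a sharp threshold at $\varepsilon=2\sqrt2\,\pi\approx8.89$. Below it, $m^{1+o(1)}$ repetitions of the all-but-one calculation produce an approximate posterior sample, for every output, dimension and finite population, and the ratio can be approximated in polynomial time. Above it, even a crude approximation is NP-hard for worst-case outputs. As a consequence, the threshold for sampling Ising models on $m$ spins, when only the largest eigenvalue of the zero-diagonal interaction matrix is constrained, is $(\pi^2+o(1))/\log m$.*

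## 1 Introduction

Differential privacy (Dwork et al., 2006) is often explained through the beliefs of a Bayesian adversary. Kazan et al. (2025) bound the change in such beliefs under unbounded approximate differential privacy. Sørensen et al. (2026) treat the bounded setting, and simulate the posterior-to-prior ratio of an inclusion belief under the Gaussian mechanism. They find that their bounds fail far less often than their theoretical limit allows, which is a reason to compute the ratio itself. Their computation is possible because the adversary knows all records but one. With many unknown records, it is unclear whether a data holder can evaluate the ratio, or whether an adversary can form the belief at all.

Bayesian membership attacks are studied by Oakley et al. (2026), and Ju et al. (2022) propose to sample the posterior by updating one record at a time. For binary records and Gaussian noise, the posterior is an Ising model with a negative semidefinite interaction, whose rank and norm may both be large. Ising models mix rapidly when the whole spectrum of the interaction lies in an interval of length less than one (Bauerschmidt and Bodineau, 2019; Eldan et al., 2022), and longer intervals contain hard instances (Galanis et al., 2024). Koehler et al. (2022) and Anari et al. (2024) allow a few outlying eigenvalues, and Guo et al. (2026) and Wang (2026) give further spectral criteria. Barvinok (2021) approximates precisely our binary likelihood in quasi-polynomial time, under sparsity conditions. To our knowledge, none of these works gives a polynomial-time algorithm from the privacy guarantee alone.

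In this paper, we locate the privacy budget at which the problem becomes hard. We consider Gaussian releases of sums, priors with independent records, and $\delta=m^{-\omega}$ for fixed $\omega>0$. If $\varepsilon<2\pi\sqrt{2\omega}$, the posterior can be sampled with $m^{1+o(1)}$ single-record updates, whatever the output (Theorem 3). If $\varepsilon>2\pi\sqrt{2\omega}$, approximating the ratio for worst-case outputs is NP-hard (Theorem 4). Both statements are asymptotic in $m$.

The proof uses the trickle-down method of Oppenheim (2018), stochastic localisation (Eldan, 2013; Chen and Eldan, 2022), and entropic independence (Anari et al., 2022). The constant arises from Gaussian smoothing of a lattice, as in Micciancio and Regev (2007).

Section 2 sets up the problem, and Section 3 studies the effect of revealing records. Section 4 bounds posterior variances when no direction of the output space is shared by too many records, and Section 5 removes this restriction. Sections 6 and 7 prove the two sides of the threshold. Section 8 discusses the limitations.

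## 2 Notation and Preliminaries

As in Sørensen et al. (2026), a dataset is a subset of size $m$ of a finite population $P$, and neighbouring datasets differ by one replacement. Individual $i$ has a vector $\phi_i\in\mathbb R^d$, and the Gaussian mechanism releases
$$t=f(x)+N(0,\sigma^2I),\qquad f(x)=\sum_{i\in x}\phi_i .$$
The sensitivity is $\Delta_2f=\max_{i,j}|\phi_i-\phi_j|$, where $|\cdot|$ is the Euclidean norm.

**Definition 1 (Independent-record prior).** The population is partitioned into $m$ strata. The random dataset $X$ contains one individual from each, chosen independently with arbitrary positive probabilities.

The adversary may know that $\mathcal A=\{x^-\subset X\}$ holds, for a set $x^-$ of any size with $\mathbb P(\mathcal A)>0$. This reduces some strata to single individuals. For an individual $i$ who is not excluded by $\mathcal A$, the posterior-to-prior ratio is
$$\mathscr R(t)=\frac{\mathbb P(i\in X\mid t,\mathcal A)}{\mathbb P(i\in X\mid\mathcal A)}.$$

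**Definition 2 (Record sampler).** Fix a dataset $x^0$ in the support of the prior, and start from the product law proportional to $\mathbb P(X=x\mid\mathcal A)\exp(\langle t-f(x^0),f(x)\rangle/\sigma^2)$. An update chooses a uniformly random stratum and redraws its member from the posterior given the other $m-1$ members.

Each update is the calculation of an all-but-one adversary and takes $O(d|P|)$ arithmetic operations. The following lemma translates the privacy parameters into a noise level.

**Lemma 1.** *Fix $\varepsilon,\omega,\kappa>0$, and let $m$ be large. If $\kappa>\varepsilon^2/(2\omega)$, then $(\varepsilon,m^{-\omega})$-approximate or probabilistic differential privacy implies $(\Delta_2f/\sigma)^2\le\kappa/\log m$. If $\kappa<\varepsilon^2/(2\omega)$, this inequality implies both privacy guarantees.*

*Proof.* For neighbours with $|f(x)-f(x')|=\mu\sigma$, the privacy loss is $\mathcal L\sim N(\mu^2/2,\mu^2)$. The smallest admissible $\delta$ is $\mathbb P(|\mathcal L|>\varepsilon)$ in the probabilistic case. In the approximate case it is the smaller quantity $\mathbb E(1-e^{\varepsilon-\mathcal L})_+$ (Balle and Wang, 2018). The latter increases with $\mu$ and is at least $(1-e^{-h})\mathbb P(\mathcal L>\varepsilon+h)$ for each $h>0$. By the Gaussian tail estimate, both quantities are at most $m^{-\varepsilon^2/(2\kappa)+o(1)}$ when $\mu^2\le\kappa/\log m$, and at least $m^{-\varepsilon^2/(2\kappa)-o(1)}$ otherwise. ∎

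### Posteriors and their covariances

We measure vectors in units of $\sigma$ and absorb the output into the prior weights.

**Definition 3 (System).** A system with $n$ records is a law
$$\nu(x)\propto\prod_{i=1}^n\pi_i(x_i)\,\exp\Big(-\frac12\Big|\sum_ix_i\Big|^2\Big),\qquad x_i\in D_i,$$
with positive weights $\pi_i$. Each $D_i$ is a finite set of labels carrying vectors in $\mathbb R^d$. We use the same letter for a label and its vector, and vectors may be repeated. The system has diameter at most $\mu$ if $|z-z'|\le\mu$ within each $D_i$.

We write $X\sim\nu$ and $Y=\sum_iX_i$, and denote the marginals by $\nu_i$. Translating a set $D_i$ only changes the weights. *Pinning* a record, that is, conditioning on its value, gives a system on the other records.

An *additive function* is $F=\sum_iF_i(X_i)$, taken modulo constants. A *perturbation* is a tuple $c=(c_i)$ of signed measures of total mass zero on the sets $D_i$. Put
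$$\|F\|^2=\sum_i\operatorname{Var}F_i,\qquad\|c\|^2=\sum_{i,z}\frac{c_i(z)^2}{\nu_i(z)},\qquad\langle c,F\rangle=\sum_{i,z}c_i(z)F_i(z).$$
For fixed $\nu$, we identify $c$ with $\sum_ic_i(X_i)/\nu_i(X_i)$, so that both kinds of object form one Euclidean space. When $\nu$ changes, only the norms and this identification change. Define
$$(CF)_i(z)=\operatorname{Cov}(F,\mathbb 1_{X_i=z}),\qquad Ac=\sum_{i,z}c_i(z)z,\qquad J=A^*A.$$
Then $CF$ is identified with $\sum_i\mathbb E[F\mid X_i]$, and $C$ is positive definite with $\langle F,CF\rangle=\operatorname{Var}F$. Moreover, $A^*w=\langle w,Y\rangle$, $ACF=\operatorname{Cov}(F,Y)$ and $AA^*=\sum_i\operatorname{Cov}(X_i)$. Finally, put
$$B=C^{-1}-J,\qquad H=I-\operatorname{Cov}(Y),$$
$$|w|_\nu^2=\min_c\{\|c\|^2+|w-Ac|^2\}=\langle w,(I+AA^*)^{-1}w\rangle .$$

**Definition 4 (Good and stable systems).** A system is *$r$-good* if $(1+r)^{-1}I\preceq B\preceq(1+r)I$. It is *$\Lambda$-stable* if
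$$\operatorname{Var}(G+\langle w,Y\rangle)\le\Lambda(\|G\|^2+|w|^2)$$
for every additive $G$ and every $w\in\mathbb R^d$.

For a positive definite operator $D$, completing the square gives
$$\begin{aligned}\langle F,(D+J)^{-1}F\rangle&=\max_c\{2\langle c,F\rangle-\langle c,Dc\rangle-|Ac|^2\}\\&=\min_w\{\langle F-A^*w,D^{-1}(F-A^*w)\rangle+|w|^2\}.\end{aligned}\tag{1}$$
In particular, an $r$-good system is $(1+r)$-stable.

### Standard facts

If a uniformly random record $j$ is pinned, the law of total covariance gives
$$\mathbb E\operatorname{Cov}(F,F'\mid X_j)=\operatorname{Cov}(F,F')-\tfrac1n\langle CF,CF'\rangle.\tag{2}$$

Let $U_\tau=\tau Y+W_\tau$, where $W$ is an independent Brownian motion. Given $U_\tau$, the law of $X$ is a system with vectors $\sqrt{1+\tau}\,z$. The stochastic localisation equation gives
$$\frac{d}{d\tau}\mathbb E\operatorname{Cov}(F,F'\mid U_\tau)=-\mathbb E\langle\operatorname{Cov}(F,Y\mid U_\tau),\operatorname{Cov}(F',Y\mid U_\tau)\rangle.\tag{3}$$

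Let $Z$ be the sum of a sample drawn uniformly without replacement from a family of positive semidefinite $d\times d$ matrices of norm at most $b$. If $\lambda_-I\preceq\mathbb EZ\preceq\lambda_+I$ and $u\ge\lambda_+$, then (Tropp, 2011, Theorem 2.2)
$$\mathbb P(\|Z\|\ge u)\le d(e\lambda_+/u)^{u/b},\qquad\mathbb P(\lambda_{\min}(Z)\le\lambda_-/2)\le de^{-\lambda_-/(8b)}.\tag{4}$$

Finally, Poisson summation for the $N(0,k)$ density $\gamma_k$ gives
$$\Theta_k(u):=\sum_{j\in\mathbb Z}\gamma_k(u+j)=1+2\sum_{j\ge1}e^{-2\pi^2kj^2}\cos(2\pi ju).\tag{5}$$

Formula (5) explains the threshold informally. A count observed with noise variance $\mu^{-2}$ retains a periodic ripple of relative size $1/Q$, where $Q=e^{2\pi^2/\mu^2}$. The ripple outweighs the curvature of the prior once about $Q$ records contribute to the count. About $Q$ such counts are needed to change the posterior substantially. This suggests a threshold at $m=Q^2$, that is, at $\mu^2\log m=4\pi^2$.

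## 3 The Effect of Revealing Records

Throughout, $\lesssim$ hides an absolute constant. The first lemma shows that the belief about one record is insensitive to information about the others.

**Lemma 2.** *Let $\nu$ have diameter at most $\mu\le1/4$, and let $1\le\Lambda\le2$. Assume that every system obtained by pinning one record and changing the weights is $\Lambda$-stable. Fix $i$ and $z\in D_i$.*

*(a) Let $\mathcal F$ be generated by a function of $X_{-i}$, of $U_\tau$ with $\tau\le1$, and of independent randomness. Then $R=\mathbb P(X_i=z\mid\mathcal F)/\nu_i(z)$ satisfies $\mathbb ER^p\le e^{2p(p-1)\mu^2}$ for $p\notin(0,1)$.*

*(b) $\sum_{j\ne i}\big(\mathbb E[\nu_i(z)/\mathbb P(X_i=z\mid X_j)]-1\big)\lesssim\mu^2$.*

*(c) Every function $h$ of $X_{-i}$ satisfies $|\mathbb E[h\mid X_i=z]-\mathbb Eh|^2\le(e^{4\mu^2}-1)\operatorname{Var}h$.*

*(d) The system $\nu$ is $(\Lambda+O(\mu))$-stable.*

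*Proof.* Let $\nu^z$ be the law of $X_{-i}$ given $X_i=z$. It is the exponential tilt of $\nu^{z'}$ by $-\langle z-z',\sum_{j\ne i}X_j\rangle$. By stability under all weights, the cumulant generating function $K$ of this variable satisfies $K''\le2\mu^2$. Hence, for $p\notin(0,1)$,
$$\sum(\nu^z)^p(\nu^{z'})^{1-p}=e^{K(p)-pK(1)}\le e^{p(p-1)\mu^2}.$$
Including $U_\tau$ multiplies the corresponding integral by at most $e^{p(p-1)\mu^2/2}$. By convexity, we may replace the law given $z'$ by its average over $z'\sim\nu_i$. Jensen's inequality then gives (a) for the smaller $\sigma$-field $\mathcal F$. Part (c) follows from $p=2$ and the Cauchy–Schwarz inequality.

Let $L$ be the density of the law of $X_{-i}$ with respect to $\nu^z$. The sum in (b) equals $\sum_j\operatorname{Var}\mathbb E[L\mid X_j]$, computed under $\nu^z$. Since $C\preceq2I$ for $\nu^z$, duality bounds this by $2\operatorname{Var}L$, which is $O(\mu^2)$ by (a) with $p=-1$.

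For (d), split $F=G+\langle w,Y\rangle$ into $F_1(X_1)$ and the remainder $h$. Total variance and (c) give $\operatorname{Var}h\le(1+O(\mu^2))\Lambda(\sum_{i>1}\operatorname{Var}G_i+|w|^2)$. Also, $\operatorname{Var}F_1\le(\sqrt{\operatorname{Var}G_1}+\mu|w|)^2$. By (c), the correlation of $F_1$ and $h$ is $O(\mu)$, and (d) follows. ∎

If $\mu^2=O(1/\log m)$, Markov's inequality with $p=-\mu^{-2}$ gives a constant $M$ such that
$$\mathbb P(R\le1/M)\le m^{-10}.\tag{6}$$

The next lemma bounds the response of a good system without reference to the norm of $J$.

**Lemma 3.** *Let $\nu$ be $1$-good, $F=G+\langle w,Y\rangle$, and $N=\|G\|+|w|_\nu$. For every $v\in\mathbb R^d$,*
$$\|CF\|\lesssim N,\qquad|\langle v,\operatorname{Cov}(F,Y)-w\rangle|\lesssim N|v|_\nu .$$
*In particular, $|\langle v,Hw\rangle|\lesssim|v|_\nu|w|_\nu$.*

*Proof.* Write $w=Ac'+w'$ with $\|c'\|,|w'|\le N$, and put $c=CF$ and $\beta=Ac-w$. The identity $F=(B+J)c$ reads $Bc+A^*\beta=G$. Pairing it with $c-c'$ gives
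$$\langle c-c',Bc\rangle+\langle\beta+w',\beta\rangle=\langle c-c',G\rangle .$$
As $I/2\preceq B\preceq2I$, we obtain $\|c\|+|\beta|\lesssim N$, and then $\|A^*\beta\|\lesssim N$. Decomposing $v$ in the same way as $w$ proves the second bound. The last assertion is the case $G=0$. ∎

We now give a two-sided trickle-down inequality for $B$. A vector $\lambda=(\lambda_i)$ acts as the operator that multiplies record $i$ by $\lambda_i$. We call a system $\lambda$-good if $(I+\lambda)^{-1}\preceq B\preceq I+\lambda$.

**Lemma 4.** *Let $\nu$ have diameter at most $\mu\le1/4$, let $n$ exceed an absolute constant, and let $\theta\le1$. Suppose that, for each $j$, every system obtained by pinning $j$ and changing the weights is $\lambda^j$-good, where $0\le\lambda_i^j\le\theta$. Then $\nu$ is $\lambda$-good with*
$$\lambda_i=\Big(1+\frac{1+\theta}n\Big)\bar\lambda_i+O\Big(\frac{\mu^2}n+\frac1{n^2}\Big),\qquad\bar\lambda_i=\frac1{n-1}\sum_{j\ne i}\lambda_i^j .$$

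*Proof.* Put $\tilde C=C-C^2/n$. By (2), $\langle F,\tilde CF\rangle$ is the expected variance after pinning a uniformly random record. For fixed $w$, let $G=F-A^*w$. The minimum in (1), applied to the pinned systems, gives
$$\langle F,\tilde CF\rangle\le\frac{n-1}n\sum_i(1+\bar\lambda_i)\operatorname{Var}G_i+|w|^2.$$

For a lower bound, fix a perturbation $c$. When $j$ is pinned, insert $\frac n{n-1}(c_i)_{i\ne j}$ in the maximum in (1). Lemma 2(b) controls the change of norm, and
$$\sum_j|Ac-Ac_j|^2\le(n-2)|Ac|^2+\mu^2\|c\|^2 .$$
Averaging therefore gives
$$\langle F,\tilde CF\rangle\ge2\langle c,F\rangle-\frac n{n-1}\langle c,(I+\bar\lambda)c\rangle-|Ac|^2-O(\mu^2/n)\|c\|^2.$$

By Lemma 2(d), $\|C\|=O(1)$, so $\tilde C$ is positive definite. Optimising over $w$ and $c$ yields
$$\frac n{n-1}(I+\bar\lambda)^{-1}\preceq\tilde C^{-1}-J\preceq\frac n{n-1}(I+\bar\lambda)+O(\mu^2/n)I.$$
Finally, $\tilde C^{-1}=C^{-1}+(nI-C)^{-1}=C^{-1}+I/n+O(n^{-2})$. Up to the stated error, $B$ thus lies between $(I-\bar\lambda/n)(I+\bar\lambda)^{-1}$ and $I+(1+1/n)\bar\lambda$. ∎

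## 4 Systems of Bounded Stiffness

Stiffness measures how many records can move the output in a common direction.

**Definition 5 (Envelope and stiffness).** An envelope for diameter $\mu$ is a family of matrices such that
$$(z-z')(z-z')^\top\preceq\Gamma_i\preceq2\mu^2I\qquad\text{for all }z,z'\in D_i.$$
Its stiffness is $\|\sum_i\Gamma_i\|$. The class $\mathcal S(a,\mu)$ consists of the systems with at most $m$ records, dimension at most $m^2$, diameter at most $\mu$, and an envelope of stiffness at most $a$. We let $r(a,\mu)$ be the smallest $r\le\infty$ for which all of them are $r$-good.

This class is closed under pinning and changing the weights. In this section $m\to\infty$, and all diameters satisfy $\mu^2=O(1/\log m)$. The $o(1)$ terms may depend on fixed parameters, but are uniform in the system, $a$ and $\mu$.

We will show that multiplying the stiffness by $K$ multiplies $r$ by about $K$, whereas adding $k$ to $\mu^{-2}$ divides it by about $e^{2\pi^2k}$. The starting point combines the classical use of duplicate variables with the decomposition of Bauerschmidt and Bodineau (2019).

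**Lemma 5.** *If $0<a\le1/10$, then $r(a,\mu)\le5a$.*

*Proof.* Draw $X$ and $X'$ independently from $\nu$, and condition on the unordered pairs $\{X_i,X_i'\}$. Their orientations $s_i=\pm1$ have law proportional to $\exp(-|\sum_is_ib_i|^2/4)$, where $b_i$ is the difference within pair $i$. Since $s_i^2=1$, this is proportional to $\exp(s^\top Ms/2)$ for a matrix with $aI/2\preceq M\preceq aI$.

Hence the signs are independent with means $\tanh h_i$, given a random vector $h$ with density proportional to $e^{-h^\top M^{-1}h/2}\prod_i\cosh h_i$. This density is even, and its negative logarithm has Hessian at least $(1/a-1)I$. It therefore satisfies $\operatorname{Var}g\le2a\,\mathbb E|\nabla g|^2$ for smooth $g$ (Brascamp and Lieb, 1976). Thus
$$\operatorname{Cov}(s)=\mathbb E\operatorname{diag}(1-\tanh^2h_i)+\operatorname{Cov}(\tanh h)$$
is within $2a$ of $I$. Applying this to $F(X)-F(X')$ and averaging gives $\|C-I\|\le2a$. The claim follows because $0\preceq J\preceq aI$. ∎

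Taking $\Gamma_i=\mu^2I$ shows that systems with $n\le\mu^{-1/2}$ records are $o(1)$-good. We may therefore assume $n>\mu^{-1/2}$ in Lemmas 6 and 8.

**Lemma 6.** *Fix $K\ge3$ and $0<\eta\le1/(6K\log K)$. For large $m$, the conditions*
$$r(a',\mu)\le\frac\eta{4K},\qquad\Big(\frac{ea}{Ka'}\Big)^{a'/(2\mu^2)}\le m^{-3}$$
*imply $r(a,\mu)\le\eta$.*

*Proof.* We use induction on the number $n$ of records, so that all proper subsystems are $\eta$-good. Put $n'=\lfloor n/K\rfloor$ and $\theta=1/\log K$. For a set $S$ of $l\ge n'$ records and $i\in S$, let $q_i(S)$ be the probability that a uniformly random $n'$-subset of $S$ containing $i$ has stiffness above $a'$. For $l>n'$, this is the average of $q_i(S\setminus\{j\})$ over $j\in S\setminus\{i\}$.

We claim that every system on $S$ is $\lambda$-good with
$$\lambda_i=\Big(\frac l{n'}\Big)^{1+\theta}\bigg(\frac\eta{4K}+\eta q_i(S)+\sum_{j=n'+1}^lO\Big(\frac{\mu^2}j+\frac1{j^2}\Big)\bigg).$$
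For $l=n'$, this follows from the assumption on $r(a',\mu)$ and the induction hypothesis. The first factor never exceeds $3K$ and the sum is $o(1)$, so $\lambda_i\le6K\eta\le\theta$ throughout. Lemma 4 therefore carries the claim from $l-1$ to $l$.

For the full set, (4) gives $q_i\le(n/n')m^2m^{-3}=o(1)$. Hence $\lambda_i\le3\eta/4+o(1)\le\eta$. ∎

The gain from additional noise comes from a one-dimensional inequality. It says that Gaussian averaging removes an almost periodic fluctuation at the rate given by (5).

**Lemma 7.** *Let $k\ge1$ and $\xi\sim N(0,k)$. For a bounded continuous function $\psi$, put $\bar\psi(u)=\int_0^1\psi(u-s)\,ds$. There is a constant $M_k$, depending only on $k$, such that*
$$|\mathbb E(\psi-\bar\psi)(\xi)|\le3e^{-2\pi^2k}\,\mathbb E|(\psi-\bar\psi)(\xi)|+M_k\,\mathbb E|\psi(\xi)-\psi(\xi-1)|.$$

*Proof.* Put $h=\gamma_k/\Theta_k$. By (5), $|h-\gamma_k|\le3e^{-2\pi^2k}\gamma_k$, which accounts for the first term. Next,
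$$\int h(\psi-\bar\psi)=\int g\psi,\qquad g(u)=h(u)-\int_0^1h(u+s)\,ds.$$
The integer translates of $h$ sum to one, so those of $g$ sum to zero. Define
$$\chi(u)=\sum_{j\ge0}g(u+j)=-\sum_{j<0}g(u+j).$$
The first expression for $u\ge0$ and the second for $u<0$ show that $|\chi(u)|\lesssim\sum_{j\ge0}\gamma_k(|u|+j)$. Hence $|\chi|\le M_k\gamma_k$. Since $g(u)=\chi(u)-\chi(u+1)$, we have $\int g\psi=\int\chi(u)(\psi(u)-\psi(u-1))\,du$. ∎

**Lemma 8.** *There are absolute constants $M_0$ and $k_0$ with the following property. Fix $k\ge k_0$, and let $(\mu')^{-2}=\mu^{-2}-k-1$. If $r:=r(2a,\mu')\le1$, then*
$$r(a,\mu)\le M_0e^{-2\pi^2k}r+o(1).$$

*Proof.* Let $\nu\in\mathcal S(a,\mu)$, and let $c$ and $g$ be perturbations of norm one. It suffices to bound $|\langle g,(I-B)c\rangle|$ by $O(e^{-2\pi^2k}r)+o(1)$ with an absolute implied constant. Put
$$G=Bc,\qquad w=Ac,\qquad v=Ag,\qquad F=C^{-1}c=G+\langle w,Y\rangle .$$

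Let $1+\tau_0=(\mu'/\mu)^2$ and $s_0=\lceil\mu^{1/4}n\rceil$, so that $\tau_0$ and $s_0/n$ are $o(1)$. For $s\le s_0$ and $\tau\le\tau_0$, reveal $U_\tau$ and pin the set $S$ of the first $s$ records in a uniformly random order. We mark the resulting quantities by the subscripts $s,\tau$. These conditional systems, including $\nu$ itself, belong to $\mathcal S(2a,\mu')$ and are $r$-good. Keeping $A$ and $Y$ in their original scale, define
$$c_{s,\tau}=C_{s,\tau}F,\qquad\beta_{s,\tau}=(1+\tau)\operatorname{Cov}_{s,\tau}(F,Y)-w.$$
Then $\beta_{0,0}=0$. As additive functions of the unpinned records,
$$\rho_{s,\tau}:=(I-B_{s,\tau})c_{s,\tau}=c_{s,\tau}-G+A^*\beta_{s,\tau}.\tag{7}$$

*Step 1: second moments.* Let $c'=\frac n{n-s}(c_i)_{i\notin S}$. Lemma 2(a) with $p=-1$ gives $\mathbb E\|c'\|_{s,\tau}^2\lesssim1$. The variance formula for sampling without replacement gives
$$\mathbb E|w-Ac'|^2\lesssim\sum_i|Ac_i|^2\le\mu^2.\tag{8}$$
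The same holds for $g$ and $v$. Thus $|w|_{s,\tau}$, $|v|_{s,\tau}$ and $\|G\|_{s,\tau}$ have bounded second moments. The scale factor $1+\tau\le2$ only affects the constants in Lemma 3, so
$$\mathbb E\|c_{s,\tau}\|_{s,\tau}^2+\mathbb E|\beta_{s,\tau}|^2\lesssim1,\qquad\mathbb E\|\rho_{s,\tau}\|_{s,\tau}^2\lesssim r^2.\tag{9}$$

*Step 2: the mean of (7) is almost unchanged.* We show that, for every $s\le s_0$,
$$\mathbb E\big\langle(g_i)_{i\notin S},\rho_{s,\tau_0}\big\rangle=\langle g,(I-B)c\rangle+o(1).\tag{10}$$
The term $-G$ contributes $-(1-s/n)\langle g,Bc\rangle$.

By (8) for $g$ and by (9), the term $A^*\beta$ contributes $(1-s/n)\langle v,\mathbb E\beta_{s,\tau_0}\rangle+O(\mu)$. To evaluate this, first pin the records and then increase $\tau$. By (2), one pinning changes $\langle v,\beta\rangle$ in conditional mean by $-\langle C_{s,0}A^*v,c_{s,0}\rangle/(n-s)$. By (3), the derivative of its mean in $\tau$ is $\mathbb E\langle v,H_{s,\tau}Ac_{s,\tau}\rangle$, where $H_{s,\tau}=I-(1+\tau)\operatorname{Cov}_{s,\tau}(Y)$. Lemma 3 bounds both inner products by $O(|v|_{s,\tau}\|c_{s,\tau}\|_{s,\tau})$. The total change is therefore $O(s_0/n+\tau_0)=o(1)$.

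The term $c_{s,\tau_0}$ contributes the mean of
$$\sum_{i\notin S}\sum_z\frac{g_i(z)(c_{s,\tau_0})_i(z)}{\mathbb P_{s,\tau_0}(X_i=z)}.$$
Replacing the denominator by $\nu_i(z)$ costs $O(\mu)$. This follows from the Cauchy–Schwarz inequality, (9), and the bound $\mathbb E[(1-R)^2/R]=\mathbb ER^{-1}-1\lesssim\mu^2$ from Lemma 2(a).

After the replacement we have $\mathbb E\operatorname{Cov}_{s,\tau_0}(F,V)$, where $V=\sum_ig_i(X_i)/\nu_i(X_i)$. Its changes under (2) and (3) involve $\langle c_{s,0},C_{s,0}V\rangle$ and $\langle Ac_{s,\tau},\operatorname{Cov}_{s,\tau}(V,Y)\rangle$. Lemma 3 bounds both by $O(\|c_{s,\tau}\|_{s,\tau}\|V\|_{s,\tau})$. This contribution is therefore $\operatorname{Cov}(F,V)+o(1)=\langle g,c\rangle+o(1)$, and (10) follows.

*Step 3: the choice of $s$.* Fix $\tau=\tau_0$ and drop it from the notation. Let $\beta_s^{i,z}$ be the value of $\beta_s$ after additionally pinning $X_i=z$. By (2) and Lemma 3, the conditional mean of $\beta_{s+1}-\beta_s$ has norm $O(\|c_s\|_s/n)$. Hence, using (9),
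$$\mathbb E|\beta_{s+1}|^2\ge\mathbb E|\beta_s|^2-O(1/n)+\frac1n\,\mathbb E\sum_{i\notin S}\big|\beta_s^{i,X_i}-\mathbb E_s\beta_s^{i,X_i}\big|^2.$$
Summing over $s<s_0$ and using (9) again, we find an $s$ for which the last expectation is $O(n/s_0)$. Moreover,
$$\beta_s-\mathbb E_s\beta_s^{i,X_i}=(1+\tau_0)\operatorname{Cov}_s(\mathbb E_s[F\mid X_i],Y).$$
Since $\operatorname{Cov}_s(Y)\preceq2I$, the squared norms of these vectors sum to $O(\|c_s\|_s^2)$. We fix this $s$ and drop it as well. Then
$$\mathbb E\sum_{i\notin S}|\beta^{i,X_i}-\beta|^2\lesssim\mu^{-1/4}.\tag{11}$$

*Step 4: Gaussian averaging.* Fix $S$, the pinned values, a record $i\notin S$, and labels $z,z'\in D_i$. Put $b=(1+\tau_0)(z-z')$. The law of the other records given $X_i=z$ and $U_{\tau_0}=u$ equals their law given $X_i=z'$ and $U_{\tau_0}=u-b$. Define
$$\psi(u)=G_i(z)-G_i(z')-\langle z-z',\beta^{i,z'}(u)\rangle .$$
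The gradient of $\mathbb E[F\mid X_i=z',u]$ in $u$ is $(\beta^{i,z'}+w)/(1+\tau_0)$. Integrating it along the segment from $u$ to $u-b$ gives
$$\bar\psi(u):=\int_0^1\psi(u-\lambda b)\,d\lambda=\mathbb E[F\mid X_i=z,u]-\mathbb E[F\mid X_i=z',u].$$
Together with (7), this shows that
$$\bar\psi-\psi=\rho_i(z)-\rho_i(z')+\langle z-z',\beta^{i,z'}-\beta\rangle,$$
$$\psi(u)-\psi(u-b)=\langle z-z',\beta^{i,z}-\beta^{i,z'}\rangle .$$

Given $X$, the observation is Gaussian with covariance $\tau_0I$. Since $\tau_0=(k+1)(1+\tau_0)\mu^2\ge k|b|^2$, it can be written as $U'+\xi b$, with $\xi\sim N(0,k)$ independent of $U'$.

Centre $\rho_i$ under the conditional system. Apply Lemma 7 in $\xi$ with $z'=X_i$, and average over $X$ and $U'$. As $\mathbb E[\rho_i(X_i)\mid S]=0$, we obtain
$$|\mathbb E[\rho_i(z)\mid S]|\le\mathbb E[h_i(z)+h_i(X_i)\mid S],$$
where
$$h_i(z)=3e^{-2\pi^2k}|\rho_i(z)|+(M_k+2)\mu|\beta^{i,z}-\beta|.$$

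Multiply by $|g_i(z)|$ and sum over $z$ and $i\notin S$. For $h_i(z)$, use the Cauchy–Schwarz inequality with the conditional marginals as weights, followed by Lemma 2(a) with $p=-1$. For $h_i(X_i)$, use $\sum_z|g_i(z)|\le\|g_i\|$. The absolute value of the left side of (10) is then at most an absolute constant times
$$\Big(\mathbb E\sum_{i\notin S}h_i(X_i)^2\Big)^{1/2}\lesssim e^{-2\pi^2k}r+(M_k+2)\mu^{7/8},$$
by (9) and (11). ∎

Alternating Lemmas 6 and 8 gives the main result of this section.

**Theorem 1.** *Fix $\kappa,\eta>0$ and $\gamma\in(0,1)$. Let $\mu^2=\kappa/\log m$ and $Q=e^{2\pi^2/\mu^2}$. For large $m$, we have $r(Q^{1-\gamma},\mu)\le\eta$.*

*Proof.* Choose $k\ge k_0$ so large that $K=e^{2\pi^2k}/(8M_0)$ satisfies
$$\log\frac K{2e^2}\ge2\pi^2(1-\gamma/3)(k+1).$$
We may assume $\eta\le1/(6K\log K)$. Let $\ell=\lfloor(1-\gamma/3)\mu^{-2}/(k+1)\rfloor$, and for $0\le j\le\ell$ put
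$$\mu_j^{-2}=\mu^{-2}-(\ell-j)(k+1),\qquad a_j=\frac{36\kappa}\gamma\Big(\frac K{2e^2}\Big)^j.$$
Then $\mu_j^{-2}\ge\gamma\log m/(3\kappa)$, and $a_\ell\ge Q^{1-\gamma}$ for large $m$. We show by induction that $r(a_j,\mu_j)\le\eta$.

Lemma 5 gives $r(1/10,\cdot)\le1/2$. Lemma 8 holds for arbitrarily large fixed values of its parameter, so $r(1/20,\mu_0)=o(1)$. Apply Lemma 6 with $a'=1/20$, a sufficiently large constant in place of $K$, and a correspondingly small constant in place of $\eta$. This gives $r(a_0,\mu_0)\le\eta$.

If $r(a_j,\mu_j)\le\eta$, Lemma 8 gives $r(a_j/2,\mu_{j+1})\le\eta/(8K)+o(1)\le\eta/(4K)$. Lemma 6 applies with $a'=a_j/2$ and $a=a_{j+1}$, because $\exp(-a_j/(4\mu_{j+1}^2))\le m^{-3}$. Hence $r(a_{j+1},\mu_{j+1})\le\eta$. ∎

## 5 Systems of Arbitrary Stiffness

When $m$ is well below $Q^2$, only few directions can be stiffer than Theorem 1 allows. We show that extra noise in these directions has almost no effect on stability.

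Fix $\kappa<4\pi^2$ and let $\mu^2=\kappa/\log m$. Since $Q=m^{2\pi^2/\kappa}$, there is an $\alpha>0$ such that Theorem 1 covers the stiffness
$$a_*=m^{1/2+\alpha}.$$
Fix $0<\eta\le\min(\alpha,1)/10$, and put $p_0=(\log m)^{-3}$. The notation $\tilde O$ hides constants and fixed powers of $\log m$. In Lemmas 9 and 10, we fix $n\le m$ and assume that
$$\text{every system with at most }n\text{ records and diameter at most }\mu\text{ is }(1+3\eta)\text{-stable.}\tag{12}$$
This assumption is supplied by induction in Theorem 2.

**Definition 6 (Regular system).** A system with $n$ records, diameter at most $\mu$ and dimension at most $m^2$ is *$p$-regular* if all $\nu_i(z)\ge p$ and it is equipped with an envelope satisfying
$$\Gamma_i\preceq2E_i,\qquad E_i=\sum_{z,z'\in D_i}(z-z')(z-z')^\top.$$

Such an envelope always exists: take $\Gamma_i=2(\mu^{-2}I+E_i^{-1})^{-1}$ on the range of $E_i$, and zero on its complement. In a $p$-regular system, $\operatorname{Cov}(X_i)\succeq p^2\Gamma_i/4$ and $\operatorname{tr}\Gamma_i\le2\mu^2/p$.

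Write $\Gamma=\sum_i\Gamma_i$ and $a=\|\Gamma\|$. Let $\Pi$ be the spectral projection of $\Gamma$ onto $[a/2,a]$, let $q$ be its rank, and put $\theta=m^\alpha a/a_*^2$. If $p\ge p_0/4$, then $q\le2\operatorname{tr}\Gamma/a=\tilde O(m/a)$, and therefore
$$q\theta=\tilde O(m^{-\alpha}).\tag{13}$$
This is the point at which $\kappa<4\pi^2$ is used.

**Lemma 9.** *Assume (12), and let $\nu$ be $(p_0/4)$-regular with $a>a_*$. For large $m$, every unit vector $v$ in the range of $\Pi$ satisfies*
$$\|CA^*v\|^2+|Hv|^2+|\langle v,Hv\rangle|\le\theta.$$

*Proof.* Pin records in a uniformly random order until a set $S$ of $n'=\lfloor na_*/(8a)\rfloor$ records remains. Since $a\le2n\mu^2$, we have $n'\ge a_*$. Put $\Gamma_S=\sum_{i\in S}\Gamma_i$, $\ell=\log^2m$ and $Z=(n'/n)\Gamma+\ell I$. With probability at least $1-m^{-8}$, the following three events hold:

- $\|\Gamma_S\|\le a_*$, by the first bound in (4);
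- $\Gamma_S+\ell I\succeq Z/2$, by the second bound applied to the matrices $Z^{-1/2}(\Gamma_i+\ell I/n')Z^{-1/2}$, whose norms are at most $2/\ell$;
- all conditional marginals on $S$ are at least $p_0/(4M)$, by (6).

On these events, the remaining system $\nu_S$ is $1$-good by Theorem 1, and
$$|v|_{\nu_S}^2=\tilde O(\langle v,Z^{-1}v\rangle)=\tilde O(1/a_*).$$
By Lemma 3, the three quantities in the statement are then $\tilde O(1/a_*)$ for $\nu_S$. They are always $O(1)$ by (12), so their expectations are also $\tilde O(1/a_*)$.

Let $c^{(l)}$ be the perturbation $CA^*v$ when $l$ records remain, with each norm taken in its own system. By (2), the conditional mean of $c^{(l-1)}$ is $(I-C/l)c^{(l)}$. Each record survives the next pinning with probability $1-1/l$, and $(x,y)\mapsto x^2/y$ is convex. Consequently,
$$\Big(1-\frac{1+3\eta}l\Big)^2\mathbb E\|c^{(l)}\|^2\le\Big(1-\frac1l\Big)\mathbb E\|c^{(l-1)}\|^2.$$
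For all $l\ge n'$, it follows that
$$\mathbb E\|c^{(l)}\|^2\le(n/n')^{1+7\eta}\,\tilde O(1/a_*)=\tilde O(m^{7\eta}a/a_*^2).$$

Let $V$ be the covariance matrix of $\mathbb E[Y\mid S,X_{S^c}]$. By (2), $\langle v,Vv\rangle=\sum_{l>n'}\mathbb E\|c^{(l)}\|^2/l$, which obeys the same bound. Finally, $H=\mathbb EH_S-V$, and $|Vv|^2\le2\langle v,Vv\rangle$ by (12). The claim follows since $7\eta<\alpha$. ∎

We now double the noise variance on the range of $\Pi$. Translate the vectors so that $\mathbb E_\nu Y=0$, and put
$$T=(I+\Pi)^{-1/2},\qquad\nu'\propto\nu\,e^{|\Pi Y|^2/4}.$$
Then $\nu'$ is a system with vectors $Tz$. The matrices $T\Gamma_iT$ form an envelope as in Definition 6, of stiffness at most $a/2$.

**Lemma 10.** *Assume (12), and let $\nu$ be $(p_0/2)$-regular with $a>a_*$. For large $m$, the marginal probabilities of $\nu$ and $\nu'$ differ by at most $m^{-\alpha/10}$. If $\nu'$ is $\Lambda$-stable with $1\le\Lambda\le2$, then $\nu$ is $(\Lambda+m^{-\alpha/10})$-stable.*

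*Proof.* Let $F=G+\langle w,Y\rangle$, with centred $G_i$ and $\|G\|^2+|w|^2\le1$. By regularity, $\|G\|^2\le2/p_0$ under any other law. For $\xi$ in the range of $\Pi$, define
$$\Psi(s,\xi)=\log\mathbb E_\nu e^{sF+\langle\xi,Y\rangle}-\tfrac12|sw+\xi|^2.$$
We have $\nabla_\xi\Psi(0,0)=0$. With covariances taken under the tilted law,
$$\nabla_\xi^2\Psi=-\Pi H\Pi,\qquad\partial_s\nabla_\xi\Psi=\Pi(\operatorname{Cov}(G,Y)-Hw).$$

Consider the region $|s|\le p_0^2$, $|\xi|\le\sqrt q\log m$. Move from $(0,0)$ to $(s,0)$, and then to $(s,\xi)$. On the first segment, the marginals change by $O(p_0^{3/2})$, by (12). On the second, Lemma 9 bounds their speed by $\sqrt\theta$ as long as they exceed $p_0/4$. By (13), they never reach this value.

Lemma 9 therefore applies throughout the region. It gives $|\nabla_\xi\Psi(s,0)|\le\sqrt\theta$ and
$$|\Psi(s,\xi)-\Psi(s,0)|\le\sqrt\theta|\xi|+\theta|\xi|^2\le m^{-\alpha/3}.$$
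For larger $\xi$, (12) gives $\nabla_\xi^2\Psi\preceq3\eta I$, and hence $\Psi(s,\xi)-\Psi(s,0)\le1+|\xi|^2/4$.

Let $\xi$ be standard Gaussian on the range of $\Pi$. Since $\mathbb Ee^{3|\xi|^2/8}=2^q$, the larger values of $\xi$ contribute $O(2^qe^{-q\log^2m/8})$ to the mean of $e^{\Psi(s,\xi)-\Psi(s,0)}$. Thus
$$\log\mathbb E_\xi e^{\Psi(s,\xi)}=\Psi(s,0)+O(m^{-\alpha/3})\qquad\text{for }|s|\le p_0^2.$$
By Gaussian integration, the left side equals
$$\log\mathbb E_{\nu'}e^{sF'}-\tfrac12s^2|Tw|^2+\text{constant},\qquad F'=G+\langle Tw,TY\rangle .$$

By (12), the cumulant generating functions of $F$ and $F'$ have second derivatives $O(1/p_0)$ on the whole line. The tilted variables are therefore sub-Gaussian, and the third derivatives are $O(p_0^{-3/2})$. Taking finite differences with step $m^{-\alpha/9}$ gives
$$\mathbb E_\nu F=\mathbb E_{\nu'}F'+\tilde O(m^{-\alpha/9}),$$
$$\operatorname{Var}_\nu F-|w|^2=\operatorname{Var}_{\nu'}F'-|Tw|^2+\tilde O(m^{-\alpha/9}).$$
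The first identity, applied to centred indicators, compares the marginals. By regularity, it follows that $\|G\|_{\nu'}^2\le\|G\|_\nu^2+\tilde O(m^{-\alpha/9})$. The second identity and $|Tw|\le|w|$ now give the stability claim. ∎

It remains to reduce an arbitrary system to regular ones. We do so by revealing a short list of candidates for each record.

**Theorem 2.** *Fix $0<\kappa<4\pi^2$ and $\eta>0$. For large $m$, every system with at most $m$ records and diameter at most $\sqrt{\kappa/\log m}$ is $(1+2\eta)$-stable. The required size of $m$ depends only on $\kappa$ and $\eta$.*

*Proof.* We may take $\eta$ as small as above, and we use induction on the number $n$ of records. The case $n=0$ is trivial. If the claim holds for fewer than $n$ records, Lemma 2(d) gives (12).

First, let the system be $p_0$-regular. After $O(\log m)$ applications of Lemma 10, its stiffness is at most $a_*$, and its marginals have remained above $p_0/2$. The last system is $\eta$-good by Theorem 1. Hence the original one is $(1+\eta+o(1))$-stable.

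Now let $\nu$ be arbitrary, and let $F=G+\langle w,Y\rangle$ with centred $G_i$ and $\|G\|^2+|w|^2=1$. Put
$$G_i^+=G_i\mathbb 1_{|G_i|>m},\qquad G_i^-=G_i-G_i^+,\qquad F^-=F-\sum_iG_i^+.$$
Then $\sum_i\mathbb E|G_i^+|\le1/m$. Expand $\operatorname{Var}F-\operatorname{Var}F^-=\sum_i\operatorname{Cov}(G_i^+,F+F^-)$. In the $i$th term, the other records contribute $O(\mathbb E|G_i^+|)$, by Lemma 2(c) and (12). The same bound holds for $\langle w,X_i\rangle$, and for $G_i^-$ because $G_i^+G_i^-=0$. Therefore
$$\operatorname{Var}F\le\operatorname{Var}F^-+\sum_i\mathbb E(G_i^+)^2+O(1/m).\tag{14}$$

Let $L=\lceil\log^2m\rceil$, and visit the records in a uniformly random order. At record $j$, reveal a list that contains $X_j$ in a uniformly random position, together with $L-1$ independent draws from the current conditional law of $X_j$. Given the past, the entries of this list are independent and identically distributed, and the true position is uniform and independent of them. The new posterior is again a system of diameter at most $\mu$, in which the labels of record $j$ are the $L$ positions.

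This step changes the posterior mean of $F^-$ by an increment of conditional variance $L^{-1}\operatorname{Var}\mathbb E[F^-\mid X_j]$, computed in the current system. When $l$ records are unvisited, its average over $j$ is at most
$$\frac{\|CF^-\|^2}{lL}\le\frac2{lL}\operatorname{Var}(F^-\mid\text{past}).$$
Summing over $l$ gives $\operatorname{Var}\mathbb E[F^-\mid\text{lists}]=O(\log m/L)=o(1)$.

Each position has probability $1/L$ immediately after its list is revealed. The later lists depend only on the other records and on independent randomness. By (6), all final marginals are thus at least $1/(ML)\ge p_0$, except with probability $m^{-8}$. The vectors on the lists span at most $mL\le m^2$ dimensions, so the final system is then $p_0$-regular. On the exceptional event, (12) bounds the conditional variance by $2(m^3+1)$. It follows that
$$\operatorname{Var}F^-\le(1+\eta)\Big(\sum_i\mathbb E(G_i^-)^2+|w|^2\Big)+o(1).$$
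With (14), this gives $\operatorname{Var}F\le1+\eta+o(1)\le1+2\eta$. The error is uniform in $n\le m$, so the induction is complete. ∎

## 6 The Posterior-to-Prior Ratio below the Threshold

Theorem 2 holds for all weights and pinnings. The entropic independence argument of Anari et al. (2022), which we include, turns it into a mixing bound.

**Theorem 3.** *Fix $\omega,\eta>0$ and $0<\varepsilon<2\pi\sqrt{2\omega}$, and let $m$ be sufficiently large in terms of these constants. Suppose that the Gaussian mechanism for a sum satisfies bounded $(\varepsilon,m^{-\omega})$-approximate or probabilistic differential privacy. The following hold for every independent-record prior, auxiliary information $\mathcal A$, output $t$ and $\zeta\in(0,1)$.*

*(a) After $\lceil m^{1+\eta}\log(2/\zeta)\rceil$ updates, the record sampler is within total variation distance $\zeta$ of the posterior.*

*(b) With probability at least $3/4$, $O(\zeta^{-2})$ runs of $O(m^{1+\eta}\log(2/\zeta))$ updates each estimate $\mathscr R(t)$ within relative error $\zeta$.*

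*Proof.* We may assume $\eta\le1$. Let $\nu$ be the posterior and $\Lambda=1+\eta/2$. By Lemma 1 and Theorem 2, $\nu$ and all its pinnings are $\Lambda$-stable under all weights.

For a law $\rho$ of full support, put $h_i=\rho_i/\nu_i$ and
$$\Psi(s)=\log\mathbb E_\nu\prod_i(1+s(h_i-1))^{1/\Lambda},\qquad0\le s\le1.$$
Then $\Psi(0)=\Psi'(0)=0$. With $G_i=(h_i-1)/(1+s(h_i-1))$, stability of the tilted law gives
$$\Psi''(s)=\Lambda^{-2}\operatorname{Var}_s\sum_iG_i-\Lambda^{-1}\sum_i\mathbb E_sG_i^2\le0.$$
Thus $\Psi(1)\le0$, and the variational formula for relative entropy yields
$$\sum_i\mathrm{KL}(\rho_i\|\nu_i)\le\Lambda\,\mathrm{KL}(\rho\|\nu).$$

Let $K_l$ be the average relative entropy between the marginals of $\rho$ and $\nu$ on $l$ uniformly chosen records. Applying the last inequality after pinning these records gives $K_{l+1}-K_l\le\Lambda(K_m-K_l)/(m-l)$. Hence
$$K_m-K_{m-1}\ge K_m\prod_{l=2}^m(1-\Lambda/l)\gtrsim m^{-\Lambda}K_m.$$
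By convexity, the relative entropy after one update is at most $K_{m-1}$.

The density of $\nu$ with respect to the initial law is proportional to $\exp(-|f(x)-f(x^0)|^2/(2\sigma^2))$, so the initial relative entropy is at most $m^2$. By Pinsker's inequality, $O(m^\Lambda\log(m/\zeta))$ updates suffice. This proves (a).

For (b), let the target $i$ lie in stratum $j$. The all-but-one belief $\nu(X_j=i\mid X_{-j})$ has mean $\nu_j(i)$, and its relative variance is at most one by Lemma 2(a). Its average over $\lceil8\zeta^{-2}\rceil$ exact samples has relative error at most $\zeta$ with probability at least $7/8$. Using samples with total variation error $\zeta^2/72$ loses at most a further $1/8$. Dividing by the prior probability gives the estimate. ∎

The proof uses privacy only through the bound $\mu^2\log m\le\kappa<4\pi^2$. It therefore also covers adaptively chosen Gaussian sums, such as full-batch noisy gradient descent. Once the transcript is fixed, its likelihood is that of a single sum of concatenated vectors, and one may take $\mu^2$ to be the sum of the squared sensitivity-to-noise ratios.

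## 7 The Posterior-to-Prior Ratio above the Threshold

Above the threshold, the ripple in (5) is strong enough to encode graph colouring.

**Theorem 4.** *Fix $\omega>0$ and $\varepsilon>2\pi\sqrt{2\omega}$. There is a $\beta>0$ such that distinguishing*
$$\mathscr R(t)\le e^{-m^\beta}\qquad\text{from}\qquad\mathscr R(t)\ge1$$
*is NP-hard under Turing reductions. The input consists of a Gaussian mechanism for a sum satisfying bounded $(\varepsilon,m^{-\omega})$-probabilistic differential privacy, an output $t$, and a target. Hardness holds when every stratum has two equally likely members and there is no auxiliary information.*

*Proof.* Choose $4\pi^2<\kappa<\min(8\pi^2,\varepsilon^2/(2\omega))$, and put $\alpha=1/2-2\pi^2/\kappa\in(0,1/4)$. Consider a connected $3$-colourable graph with at most $k$ vertices, where $k$ is large, and two distinct vertices $u$ and $v$. For a large fixed integer $b$, put
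$$D=6k^b,\quad N=D^2,\quad m=N^2,\quad L=\Big\lfloor\frac N{30k^2}\Big\rfloor,\quad\sigma^2=\Big\lceil\frac{\log m}\kappa\Big\rceil.$$
Then $q:=e^{-2\pi^2\sigma^2}$ is of order $m^{-1/2+\alpha}$. We take $b$ so large that $Lq\ge k^{14}$.

*The release.* Regard each stratum as a fair bit. Each vertex $p$ receives $N$ bits, and $y_p$ denotes their centred sum divided by $D$. Each edge $pp'$ receives $3L$ output coordinates
$$f_j=Z_j+r_j(y_p-y_{p'}).$$
Here $r_j=1$ for $2L$ of the coordinates, $r_j=2$ for the remaining $L$, and $Z_j$ is the centred sum of $N$ fresh bits. A target bit $\xi\in\{0,1\}$ enters one further coordinate,
$$f_0=k^2(y_u-y_v)+\xi.$$

There are at most $N/20$ edge coordinates, so at most $m$ bits are used. The remaining strata receive zero vectors. Flipping a bit changes $f$ by a vector of norm at most one, because $(4N/20+k^4)/D^2\le1$. Give the two members of its stratum plus and minus half this vector. This shifts $f$ by a constant and ensures $\Delta_2f\le1$, so Lemma 1 gives the privacy guarantee. In the unshifted coordinates, take $t_j=1/2$ and $t_0=k^2/6$.

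*The posterior.* Summing over $Z_j$ gives a factor proportional to $\psi(r_j(y_p-y_{p'})-1/2)$, where
$$\psi(z)=\sum_{l\in\mathbb Z}\frac{\mathbb P(Z_j=l)}{\mathbb P(Z_j=0)}\,\gamma_{\sigma^2}(z+l).$$
The binomial ratio lies between $1-2l^2/N$ and $1$. By (5), $\log\psi(z)\le2q\cos2\pi z+O(q^2)$ for all $z$. For $|z|\le2$, the reverse inequality holds with error $O(q^2+\log m/N)$. Note that $Nq^2=O(1)$ and $4\cos2\pi z+2\cos4\pi z=(1+2\cos2\pi z)^2-3$. Define
$$\mathcal E(y)=\sum_{\text{edges }pp'}\big(1+2\cos2\pi(y_p-y_{p'})\big)^2,\qquad V(y,\xi)=k^2\big(y_u-y_v-\tfrac16\big)+\xi.$$
Up to a common factor, the posterior weight of $(y,\xi)$ is at most
$$\mathbb P(y)\exp\big(-Lq\,\mathcal E(y)-V^2/(2\sigma^2)+O(1)\big).$$
If $y$ is a proper colouring with values in $\{0,\pm1/3\}$, then $\mathcal E(y)=0$ and $\mathbb P(y)\ge m^{-k}$. The weight is then at least $m^{-O(k)}e^{-V^2/(2\sigma^2)}$.

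Configurations with $\mathcal E(y)\ge k^{-8}$ have total weight $O(e^{-k^6})$, which is negligible in comparison. For the others, use $|1+2\cos2\pi z|\ge\operatorname{dist}(z,\pm1/3+\mathbb Z)$. By connectedness, each $y_p-y_v$ is within $k^{-3}$ of $\frac13\mathbb Z$, and rounding modulo one gives a proper colouring.

Suppose that $u$ and $v$ agree in every colouring. A colouring with $\xi=1$ has $|V|=k^2/6-1$, while all non-negligible configurations with $\xi=0$ have $|V|\ge k^2/6-1/2$. Hence
$$\mathbb P(\xi=0\mid t)\le m^{O(k)}e^{-\Omega(k^2/\log k)}\le e^{-k}.$$

Suppose instead that they differ in every colouring. A colouring with $y_u-y_v=1/3$ and $\xi=0$ has $|V|=k^2/6$, while non-negligible configurations with $\xi=1$ have $|V|\ge k^2/6+1/2$. Hence $\mathbb P(\xi=1\mid t)\le e^{-k}$.

Since $k=m^{\Omega(1)}$, these two cases give the two alternatives in the theorem for the individual represented by $\xi=1$.

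*The reduction.* Given any connected graph, repeatedly choose two non-adjacent vertices and query the instance above. Merge the vertices if the answer is $\mathscr R(t)\ge1$, and join them by an edge otherwise. By the two cases, a $3$-colourable graph remains $3$-colourable. If colourings of both kinds exist, either operation is safe. Neither operation makes an uncolourable graph colourable. After at most $k^2$ steps the graph is complete, and it has at most three vertices exactly when the original graph was $3$-colourable. ∎

For binary records, the two theorems give a sharp one-sided spectral condition.

**Corollary 1.** *Fix $\lambda>0$. Consider the Ising models proportional to $\exp(s^\top Ws/2+h^\top s)$ on $\{\pm1\}^m$, where $h$ is arbitrary and $W$ is symmetric, has zero diagonal, and satisfies $\lambda_{\max}(W)\le\lambda/\log m$. If $\lambda<\pi^2$, Glauber dynamics started as in Definition 2 is within total variation distance $1/4$ after $m^{1+o(1)}$ updates. If $\lambda>\pi^2$, no polynomial-time sampler achieves this accuracy on all these models, unless $\mathrm{NP}=\mathrm{RP}$.*

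*Proof.* Write $\lambda_{\max}(W)I-W$ as the Gram matrix of vectors $b_i$. The model is then a system with $D_i=\{\pm b_i\}$ and $\mu^2=4\lambda_{\max}(W)$, so the proof of Theorem 3 applies when $4\lambda<4\pi^2$.

Conversely, a system with $D_i=\{\pm b_i\}$ is an Ising model with $\lambda_{\max}(W)\le\max_i|b_i|^2$. Use the instances of Theorem 4 with $4\pi^2<\kappa\le4\lambda$. Repeated sampling would distinguish their two cases, giving $\mathrm{NP}\subset\mathrm{BPP}$ and hence $\mathrm{NP}=\mathrm{RP}$. ∎

## 8 Conclusion

For Gaussian releases of sums under independent-record priors, the privacy parameters determine the worst-case difficulty of Bayesian inference. With $\delta=m^{-\omega}$, the transition occurs at $\varepsilon=2\pi\sqrt{2\omega}$. Below it, the belief of an adversary who knows any number of the records can be obtained by repeating the all-but-one calculation an almost linear number of times. A data holder can then simulate that adversary's posterior-to-prior ratio, and the same computation is available to the adversary.

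Several restrictions should be kept in mind. First, the threshold is asymptotic. Some error terms decay only as powers of $1/\log m$, so the proof gives no useful numerical guarantee at practical sample sizes, and it does not cover the critical value itself. Second, the hard outputs in Theorem 4 are chosen adversarially, and the threshold for outputs drawn from the model may be higher. Third, the priors have independent records, which excludes simple random sampling without replacement from an unstratified population. Finding the thresholds for typical outputs and for that sampling design are natural next problems.
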